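# $W_Q$ Is a Preconditioner: On the Role of the Redundant Query Weights in Self-Attention Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a transformer without normalization, a change of basis turns a layer's Query matrix into the identity without changing the function computed. We determine what this costs in optimization. At a minimum that is nondegenerate up to symmetries, one singular value of an explicit operator controls the best Hessian condition number attainable with $p$ trainable Query weights, from above and from below. The lower bound holds for every smooth parametrization of the Query matrix and every layerwise preconditioner. For a softmax attention layer of width $d$ fitting a random teacher, the full model has bounded condition number, while $W_Q=I$ has condition number of order $d^2$ at best. The optimal trade-off is $d^2/(p+1)$ for a fixed number of heads and $d^4/(d+p)^2$ for a fixed head dimension. Setting $W_Q=I$ also creates a spurious valley. One well-placed trainable scalar prevents all such new valleys, for every continuous loss of the outputs.

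## 1 Introduction

Weights that can be deleted without changing a network's outputs are a natural target when making transformers cheaper. Following Graef [Gra24], Karbevski and Mijoski [KM25] showed that the Query matrix is such a weight: when there is no normalization, an invertible $W_Q$ can be absorbed into the basis of the residual stream. They also argue that the deletion simplifies optimization, because the attention logits become linear in $W_K$.

We ask: *the reduced model represents almost every function of the full one, but how many Query weights does it need to be equally easy to train?* Our starting point is that independently chosen heads read subspaces which, taken together, are almost linearly dependent. Some changes of basis therefore move the embedding substantially while barely moving $W_Q$. In the full model these are exact symmetries, and they are harmless. Once $W_Q$ is frozen, they become long, nearly flat directions along which the optimizer has to travel.

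### 1.1 Contributions

**General results.** These apply at any depth, with all skip connections.

- **The Query spectrum controls conditioning (Theorem 4.1).** We associate to $W_Q$ numbers $s_1\le\dots\le s_{d^2}$. Up to factors depending only on the full model, the best condition number with $p$ Query weights is $s_{p+1}^{-2}$.
- **Random heads (Theorem 4.2).** We find the order of every $s_j$ for Gaussian $W_Q$, when either the number of heads or their dimension is fixed. Two explicit linear parametrizations are optimal.
- **One scalar preserves the valleys (Theorem 4.3).** With queries $x-\lambda\operatorname{mean}(x)\mathbf 1^t$, every sublevel set has the same components as in the full model.

**A solvable softmax model.** In Section 5 we verify all hypotheses for teacher–student regression with one causal attention layer. Table 1 summarizes the outcome. In the quadratic approximation, freezing $W_Q$ also slows exponential convergence to at best a power law, for order $d^2$ steps.

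| Query matrix | Trainable weights | Order of best condition number | New spurious valleys |
|---|---|---|---|
| $I$ | $0$ | $d^2$ | yes |
| $I-\lambda\mathbf 1\mathbf 1^t/d$ | $1$ | $d^2$ | none ($k\ge2$) |
| pooled, $1\le r\le k/2$ | $r^2$ | $d^2/r^2$ (fixed $h$) | not studied |
| $r\ge k$ free columns | $dr$ | $d^2/r^2$ | not studied |
| unrestricted | $d^2$ | $1$ | reference |

*Table 1: The model of Section 5, with $h$ heads of dimension $k$.*

**Scope and limitations.** We work in the setting of [KM25, Theorems 4.1 and 4.3]: no normalization, untied embeddings and no weight decay. The conditioning results are local, and we run no experiments.

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the general results, Section 5 applies them, and Section 6 discusses their limits. The longer proofs are in the appendix.

## 2 Related Work

**Architectural simplification.** The elimination theorems of [Gra24, KM25] concern representability. The experiments of [KM25] find that reduced models tolerate larger learning rates, and [Kar26] takes the redundancy as a reason to spend the saved weights on nonlinear queries. Kayyam et al. [KGL26] observe slower convergence on synthetic tasks for some ways of sharing projections. We know of no earlier bound relating the number of Query weights to conditioning.

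**Conditioning of attention.** Saratchandran and Lucey [SL26] bound the condition number of the attention Jacobian from above using those of the weight matrices. Wang et al. [WFZ+26] give a single-head example in which the Query and Key condition numbers do not affect training. Vashisht and Ramaswamy [VR26] interpret factorized attention weights as a state-dependent preconditioner, as Arora et al. [ACH18] did for deep linear networks. Our bounds are two-sided and cover every parametrization. The obstruction they identify lies between heads.

**Symmetry and optimization.** We take from Bamler and Mandt [BM18] the idea that a weakly broken symmetry produces small Hessian eigenvalues. Sareen et al. [SPK+26] relate the symmetries of overparameterized networks to diagonal preconditioning. That small angles between blocks limit block-diagonal scaling is classical [Dem83]. We show that Query elimination produces such angles, and we count them.

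**Landscapes of parametrizations.** Spurious valleys are studied in [VBB19] and, for factorizations with prescribed zeros, in [LRG23]. Levin et al. [LKB25] characterize parametrizations that preserve local minima, a property that does not exclude valleys escaping to infinity. Zhao et al. [ZDWY25] use the components of a symmetry group to study connectivity of minima, and our determinant argument is in that spirit. Topological obstructions to canonical forms are familiar from systems theory [HK76].

## 3 Preliminaries

### 3.1 Notation

Tokens are rows. There are $h\ge2$ heads of dimension $k=d/h$, and we abbreviate $W_Q,W_K,W_V$ to $Q,K,V$. For $Z\in\mathrm{Mat}(d,d)$, let $Z_i$ be its $i$-th block of $k$ columns, and let $\operatorname{bd}(Z)$ keep only its $h$ diagonal $k\times k$ blocks. Unmarked norms and inner products are Frobenius, and $M^+$ is the pseudoinverse.

Write $Q=U\Sigma Y^t$ with singular values in *increasing* order $\sigma_1\le\dots\le\sigma_d$. The first $r$ columns of $U$ and $Y$ form $U_{[r]}$ and $Y_{[r]}$.

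Fix $\eta\in(0,1)$. A statement holds *typically* if it has probability at least $1-\eta$ for all large $d$. The threshold on $d$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $\eta$ and on any displayed subscript.

### 3.2 Symmetries and regular minima

Write the weights as $w=(E,Q,R)$. Here $E$ stacks the token and positional embeddings, $Q$ is the Query matrix of one layer (or the shared one, under weight sharing), and $R$ is everything else. A pair $g=(\Theta,D)$, with $\Theta\in GL(d)$ and $D\in GL(k)^h$ block-diagonal, acts by
$$E\mapsto E\Theta,\qquad Q\mapsto\Theta^{-1}QD,\qquad K\mapsto\Theta^{-1}KD^{-t}.$$
Any other matrix $W$ becomes $\Theta^{-1}W$ if it reads the residual stream and $W\Theta$ if it writes to it. This preserves the outputs [KM25, Proposition 4.2 and proof of Theorem 4.1]. Throughout, a *loss* $\mathcal L$ is a continuous function of $w$ invariant under this action.

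Differentiating the action at $w$ gives a linear map $\Gamma$:
$$\Gamma(\xi,\delta)=(E\xi,\;Q\delta-\xi Q,\;\dots),\qquad \xi\in\mathrm{Mat}(d,d),\quad \delta=\operatorname{bd}(\delta).$$
Let $w$ be a local minimum near which $\mathcal L$ is $C^2$. Let $H$ be the Hessian and put $|v|_H^2=\langle v,Hv\rangle$. The orbit of $w$ consists of critical points, so $H\Gamma=0$. Define
$$\alpha=\min_{\|\xi\|=1}|(E\xi,0,0)|_H^2,\qquad \beta=\max_{\|Z\|=1}|(0,Z,0)|_H^2,\qquad a=\min_i\sigma_{\min}(Q_i),\qquad b=\|\Gamma\|_{\rm op}.$$
We call $w$ **regular** if $Q$ is invertible, $\alpha,\beta>0$, and $\ker H$ is spanned by the image of $\Gamma$ together with null vectors of the forms $(\dot E,0,0)$ and $(0,0,\dot R)$. This is a local identifiability condition. It allows further symmetries, such as those of the Value and Output pair or of the MLPs.

### 3.3 The Transport Lemma

A **Query family** with $p$ weights is any $C^2$ map $q:\mathbb R^p\to\mathrm{Mat}(d,d)$. The restricted model trains $(E,\lambda,R)$ with $Q=q(\lambda)$. Frozen, diagonal, sparse and low-rank Query matrices are examples. A **copy** of $w$ is a point $(E',\lambda,R')$ with $(E',q(\lambda),R')=gw$ for some $g=(\Theta,D)$. Let $H'$ be the Hessian of the restricted model there.

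A **layerwise preconditioner** is a positive definite matrix $P$ with one arbitrary diagonal block per weight matrix, counting $\lambda$ as one matrix. Gradient descent has this form, as do Adam, K-FAC and Shampoo with their statistics frozen. Let $\kappa(\cdot)$ be the ratio of the largest to the smallest nonzero eigenvalue, and set
$$\kappa_p=\inf\kappa(PH'),$$
the infimum being over all families with $p$ weights, all copies of $w$ and all layerwise $P$.

To a copy we attach the spaces
$$\mathcal T=\Theta\,(\operatorname{im}dq_\lambda)\,D^{-1},\qquad \mathcal V=\{(\dot E,\dot Q,\dot R):\dot Q\in\mathcal T\}.$$
Note that $\dim\mathcal T\le p$. An inner product on $\mathcal V$ is *layerwise* if it makes different weight matrices orthogonal.

**Lemma 3.1 (Transport Lemma).** *The nonzero spectra of $PH'$, for layerwise $P$, are exactly the nonzero spectra of the form $|\cdot|_H^2$ on $\mathcal V$ relative to layerwise inner products.*

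*Proof.* The map $\iota(\dot E,\dot\lambda,\dot R)=g^{-1}(\dot E,dq_\lambda\dot\lambda,\dot R)$ is onto $\mathcal V$ and acts separately on each weight matrix. Since $gw$ is critical and $\mathcal L\circ g=\mathcal L$, we have $H'=\iota^tH_{\mathcal V}\iota$, where $H_{\mathcal V}$ is the compression of $H$ to $\mathcal V$. Hence $PH'$ and $(\iota P\iota^t)H_{\mathcal V}$ have the same nonzero eigenvalues. The operators $\iota P\iota^t$ range over all block-diagonal positive definite operators on $\mathcal V$, and their inverses define the layerwise inner products. ∎

## 4 Theoretical analysis of the reduced landscape

### 4.1 The Query spectrum

The ability of the symmetries to move $Q$ is measured by
$$\Phi(Z)=\big(ZQ^t,\;\operatorname{bd}(Q^tZ)\big),\qquad Z\in\mathrm{Mat}(d,d).$$
Up to the sign of $\xi$, this is the adjoint of $(\xi,\delta)\mapsto Q\delta-\xi Q$. We call its singular values $s_1\le\dots\le s_{d^2}$ the **Query spectrum**. For a proper subspace $\mathcal T$, put
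$$s(\mathcal T)=\min\{\|\Phi(Z)\|:Z\perp\mathcal T,\ \|Z\|=1\}.$$
By the min-max principle, $s_{p+1}=\max_{\dim\mathcal T\le p}s(\mathcal T)$.

**Theorem 4.1 (Conditioning with $p$ Query weights).** *Let $w$ be a regular minimum. Consider any copy of $w$ in any family with $p<d^2$ weights.*

*(i) Let $P$ be layerwise, and let $\mu_1\le\dots\le\mu_n$ be the nonzero eigenvalues of $PH'$. If $1\le j\le d^2-p$ and $s_{p+j}<a$, then $j\le n$ and*
$$\frac{\mu_n}{\mu_j}\ge\frac{\alpha}{4\beta\|Q\|_{\rm op}^2}\Big(\frac a{s_{p+j}}-1\Big)^2.$$

*(ii) Some layerwise $P$ satisfies $\kappa(PH')\le\kappa(H)\,(1+b/s(\mathcal T))^2$.*

*Consequently,*
$$\frac{\alpha}{4\beta\|Q\|_{\rm op}^2}\Big(\frac a{s_{p+1}}-1\Big)_+^2\;\le\;\kappa_p\;\le\;\kappa(H)\Big(\frac b{s_{p+1}}+1\Big)^2.$$

The proof is in Appendix 8.1.

**Remark 1 (Why preconditioning does not help).** Part (i) uses only that $P$ does not couple $E$ to the other weights. Along a slow direction, the change in $E$ has a large effect on the outputs, and the other weights almost cancel it. Rescaling the two groups separately cannot remove this cancellation.

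### 4.2 Random heads and two optimal families

We use two linear families, neither of which depends on $w$.

- The **column family** trains the last $r$ columns of $Q$ and freezes the others to those of $I$. It has $dr$ weights.
- The **pooled family** is $q(\Lambda)=I+S\Lambda S^t$ with $\Lambda\in\mathrm{Mat}(r,r)$. Here $S\in\mathrm{Mat}(d,r)$ stacks $h$ copies of the first $r$ columns of $I_k/\sqrt h$. It averages $r$ coordinates over the heads, applies $\Lambda$, and adds the result to every head. It has $r^2$ weights.

**Theorem 4.2 (Query spectrum of random heads).** *Let $Q$ have independent $\mathcal N(0,1/d)$ entries. Typically:*

*(a) $\|Q\|_{\rm op}\le3$, $a\ge1/5$, and for all $j$ in their respective ranges, $\sigma_j\asymp j/d$ and $s_j\lesssim\min\{\sqrt j,\ k+j/d\}/d$.*

*(b) For $0\le r<d$, the column family contains a copy with $s(\mathcal T)\gtrsim(r+1)/d$.*

*(c) For $1\le r\le k/2$, the pooled family contains a copy with $s(\mathcal T)\gtrsim_h r/d$.*

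*In particular, for all $0\le p<d^2$,*
$$s_{p+1}\asymp_h\frac{\sqrt{p+1}}d,\qquad s_{p+1}\asymp_k\frac{d+p}{d^2}.$$

The proof is in Appendix 8.2. The pooled family needs only $r^2$ weights because the block-diagonal symmetry can carry the fixed matrix $S$ onto the $r$ weakest singular directions of $Q$.

### 4.3 One scalar preserves the valleys

A **spurious valley** is a connected component of some set $\{\mathcal L<c\}$ on which the infimum of $\mathcal L$ exceeds its global infimum. No continuous descent path can leave it. Section 5.2 shows that $Q=I$ creates such valleys, so the parameter count below is minimal.

**Theorem 4.3 (One scalar suffices).** *Let $k\ge2$ and $q(\lambda)=I-\lambda\mathbf 1\mathbf 1^t/d$. For every loss and every $c$, inclusion induces a bijection between the components of $\{\mathcal L<c\}$ in the restricted model and in the full model. Corresponding components have the same infimum. In particular, the spurious valleys of the two models correspond one to one.*

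The proof, in Appendix 8.3, needs neither smoothness nor regularity. Almost all singular Query matrices lie in a single orbit of the symmetry group, and $q$ crosses that orbit at $\lambda=1$.

## 5 A solvable softmax model

**Architecture.** The student is $X\mapsto\mathcal S_c(XE,Q,K,V)$, with all four matrices in $\mathrm{Mat}(d,d)$. As in [KM25], $\mathcal S_c$ concatenates the softmax heads. We use the causal mask and the scale $1/\sqrt k$.

**Data and loss.** The input $X$ has two rows, $x+z$ and $x$, where $x,z\sim\mathcal N(0,I_d)$ are independent. The teacher is $w^*=(E,Q,K,V)=(I,Q^*,K^*,I)$, where $Q^*,K^*$ have independent $\mathcal N(0,1/d)$ entries. The loss is the expected squared distance between student and teacher outputs. The proofs for this section are in Appendix 8.4.

### 5.1 The price of each Query weight

**Theorem 5.1 (Sharp trade-off).** *Typically, $w^*$ is regular, $\kappa(H)\asymp1$ and $\kappa_0\asymp d^2$. For all $0\le p<d^2$,*
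$$\kappa_p\asymp_h\frac{d^2}{p+1},\qquad \kappa_p\asymp_k\frac{d^4}{(d+p)^2}.$$
*These orders are attained by the pooled and the column families respectively, with $Q=I$ when $r=0$. For $p\ge dk$ we have $\kappa_p\asymp d^4/p^2$, uniformly in $h$ and $k$.*

Thus training the Query weights of one head improves the condition number from order $d^2$ to order $h^2$, and no other use of that budget gives a better order. A bounded condition number requires a constant fraction of all $d^2$ weights.

The slow directions are also numerous enough to affect the average loss.

**Corollary 5.2 (Power-law convergence).** *Freeze $Q$ to any invertible matrix and take any copy of $w^*$. Run gradient descent on the quadratic approximation of the loss there, with any layerwise preconditioner and a step size of at most $2/\mu_n$. Start from a random error with equal expected loss in each non-null eigendirection. Typically, for some $c=c(\eta)>0$, the fraction of the expected loss remaining after $t\ge1$ steps is at least*
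$$c/t\quad\text{if }t\le cd^2,\qquad\qquad c/\sqrt t\quad\text{if }t\le ch^2.$$
*For the full model, plain gradient descent with step $1/\|H\|_{\rm op}$ leaves a fraction of at most $e^{-ct}$.*

### 5.2 A valley created by the elimination

**Theorem 5.3 (Spurious valley for $W_Q=I$).** *There is an absolute constant $c_0>0$ such that, typically, the model with $Q=I$ has a component of $\{\mathcal L<c_0\}$ on which $\inf\mathcal L\asymp d^{-2}$, although its global minimum is $0$. In the full model, this component is joined to a global minimizer inside $\{\mathcal L<c_0\}$.*

The floor of this valley is low, but any path out of it must climb to order $d^2$ times that floor.

## 6 Discussion

**Learning rates.** Our results do not contradict the experiments of [KM25]. The largest stable step depends on the top eigenvalue, whereas we bound a ratio of eigenvalues. Those experiments also use normalization, tied embeddings and weight decay. Finally, a solution whose heads read mutually orthogonal subspaces has $s_1\ge\sigma_1=a$, so our lower bound vanishes there. A reduced model trained from scratch may settle on such a solution.

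**Limitations.** We verify regularity only for the model of Section 5; for deeper models it is a hypothesis. The upper bounds provide a good copy and a good preconditioner, but do not show that training finds them. Time-varying preconditioners are not covered. Neither are rotary embeddings, which reduce the block-diagonal symmetry.

**Extensions and future directions.** When $h$ and $k$ both grow, our bounds do not match in the range $1\ll p\ll dk$. The proof of Theorem 4.2 gives $s_j\le\sqrt2\,\sigma_{\lceil\sqrt j\rceil}$ for every $Q$. One singular value decomposition therefore bounds the Query spectrum of a trained checkpoint from above.

## 7 Conclusion

Query weights that are redundant for representation still serve optimization. One of them is enough to keep the components of every sublevel set intact. The rest act as a preconditioner that no layerwise preconditioner can replace, and the Query spectrum measures what each of them is worth.

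## 8 Appendix

### 8.1 Proof of Theorem 4.1

Let $\mathcal Z=\{Z:\operatorname{bd}(Q^tZ)=0\}$ and $s=s_{p+j}<a$.

**Step 1: Many weak directions lie in $\mathcal Z$.** There is a space of dimension $p+j$ on which $\|\Phi(Z)\|\le s\|Z\|$. For $Z$ in this space, define $Z'\in\mathcal Z$ by $Z_i'=Z_i-(Q_i^+)^tQ_i^tZ_i$. Then $\|Z-Z'\|\le(s/a)\|Z\|$. Since $a\le\|Q\|_{\rm op}$,
$$\|Z'\|\ge(1-s/a)\|Z\|,\qquad \|Z'Q^t\|\le2(s/a)\|Q\|_{\rm op}\|Z\|.$$
The map $Z\mapsto Z'$ is therefore injective. Its image $\mathcal W\subset\mathcal Z$ has dimension $p+j$, and
$$\|Z\|\ge\frac{a/s-1}{2\|Q\|_{\rm op}}\,\|ZQ^t\|\qquad\text{for all }Z\in\mathcal W.\tag{1}$$

**Step 2: Functionals vanishing on $\ker H$.** Let $\rho(\dot E)$ be the matrix $\xi$ minimizing $|(\dot E-E\xi,0,0)|_H$. It is unique because $\alpha>0$. The map $\rho$ is linear and satisfies $\rho(E\xi)=\xi$. By Pythagoras,
$$\sqrt\alpha\,\|\rho(\dot E)\|\le|(\dot E,0,0)|_H.\tag{2}$$
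For $Z\in\mathcal Z$, define
$$f_Z(\dot E,\dot Q,\dot R)=\langle Z,\ \dot Q+\rho(\dot E)Q\rangle.$$
Then $f_Z(\Gamma(\xi,\delta))=\langle Q^tZ,\delta\rangle=0$. Also $f_Z$ vanishes on every $(0,0,\dot R)$ and, by (2), on every null vector $(\dot E,0,0)$. By regularity it vanishes on $\ker H$.

**Step 3: The lower bound.** By Lemma 3.1 we may work on $\mathcal V$ with a layerwise norm $\|\cdot\|_*$. Fix a $*$-orthonormal eigenbasis of the form $|\cdot|_H^2$. Its null space is $\ker H\cap\mathcal V$, because $H$ is positive semidefinite.

Choose $0\ne Z\in\mathcal W$ such that $Z\perp\mathcal T$ and $f_Z$ vanishes on the first $\min(j-1,n)$ non-null eigenvectors. This imposes at most $p+j-1$ linear conditions, so it is possible. For $v=(\dot E,\dot Q,\dot R)\in\mathcal V$ we now have $f_Z(v)=\langle ZQ^t,\rho(\dot E)\rangle$. Since the norm is layerwise, $\|(\dot E,0,0)\|_*\le\|v\|_*$. Thus (2) gives
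$$f_Z(v)^2\le\frac{\mu_n}{\alpha}\,\|ZQ^t\|^2\,\|v\|_*^2.\tag{3}$$

Take $v=(0,Z,0)+\Gamma(ZQ^{-1},0)$. Its Query component is zero, so $v\in\mathcal V$. Moreover $f_Z(v)=\|Z\|^2$ and $|v|_H^2\le\beta\|Z\|^2$. Delete the components of $v$ in the null space and along the eigenvectors just mentioned, and call the result $v'$. Then $f_Z(v')=\|Z\|^2\neq0$. Hence $n\ge j$, and $\mu_j\|v'\|_*^2\le\beta\|Z\|^2$. Applying (3) to $v'$ yields
$$\frac{\mu_n}{\mu_j}\ge\frac\alpha\beta\,\frac{\|Z\|^2}{\|ZQ^t\|^2}.$$
Together with (1), this proves (i).

**Step 4: The upper bound.** Use the Euclidean inner product on $\mathcal V$. The largest eigenvalue is then at most $\|H\|_{\rm op}$. Let $v\in\mathcal V$ be orthogonal to $\ker H\cap\mathcal V$, and let $v_0$ be its projection onto $(\ker H)^\perp$.

Consider the map sending $(\xi,\delta)$ to the projection of $Q\delta-\xi Q$ onto $\mathcal T^\perp$. Up to the sign of $\xi$ it is adjoint to $\Phi|_{\mathcal T^\perp}$, so it has a right inverse of norm $1/s(\mathcal T)$. We can therefore choose $(\xi,\delta)$ with
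$$v_1=v_0+\Gamma(\xi,\delta)\in\mathcal V,\qquad \|v_1\|\le(1+b/s(\mathcal T))\|v_0\|.$$
Since $v_1-v\in\ker H\cap\mathcal V$, we have $\|v\|\le\|v_1\|$. If $\nu$ is the smallest nonzero eigenvalue of $H$, then
$$|v|_H^2\ge\nu\|v_0\|^2\ge\nu\,(1+b/s(\mathcal T))^{-2}\|v\|^2.$$
This proves (ii).

For the bounds on $\kappa_p$, use (i) with $j=1$, and apply (ii) to the affine family $Q+\mathcal T$, where $\dim\mathcal T=p$ and $s(\mathcal T)=s_{p+1}$. ∎

### 8.2 Proof of Theorem 4.2

We use three facts about an $N\times M$ standard Gaussian matrix with $M\le N$. The constants $c,C$ are absolute.

- **(G1)** [DS01, Theorem II.13] Each of the events $\sigma_{\max}>\sqrt N+\sqrt M+t$ and $\sigma_{\min}<\sqrt N-\sqrt M-t$ has probability at most $e^{-t^2/2}$.
- **(G2)** [RV09, Theorem 1.1] $\Pr\big(\sigma_{\min}\le\varepsilon(\sqrt N-\sqrt{M-1})\big)\le(C\varepsilon)^{N-M+1}+e^{-cN}$.
- **(G3)** [Sza91] If $M=N$ and $j\le N/2$, the $j$-th smallest singular value exceeds $Cj/\sqrt N$ with probability at most $Ce^{-cj^2}$.

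**Part (a).** The bounds on $\|Q\|_{\rm op}$ and $a$ follow from (G1), $k\le d/2$ and a union bound over the heads.

Let $Q^{(r)}$ consist of the first $d-r$ columns of $Q$. Summing (G2) over $r$, with $\varepsilon$ small, gives typically
$$\sigma_{r+1}\ge\sigma_{\min}(Q^{(r)})\gtrsim(r+1)/d\qquad(0\le r<d),\tag{4}$$
where the first inequality is interlacing. Summing (G3) gives $\sigma_j\lesssim j/d$ for $j_0(\eta)\le j\le d/2$. Monotonicity covers $j<j_0$, and $\|Q\|_{\rm op}\le3$ covers $j>d/2$.

On the $r^2$-dimensional space $\{U_{[r]}\Lambda Y_{[r]}^t\}$ we have $\|\Phi(Z)\|\le\sqrt2\,\sigma_r\|Z\|$. Hence $s_j\le\sqrt2\,\sigma_{\lceil\sqrt j\rceil}\lesssim\sqrt j/d$.

Next let $r=k+\lceil j/d\rceil$. If $r\le d$, the space $\{MY_{[r]}^t:M\in\mathrm{Mat}(d,r)\}\cap\mathcal Z$ has dimension at least $dr-dk\ge j$. On it $\|\Phi(Z)\|\le\sigma_r\|Z\|$, so $s_j\lesssim(k+j/d)/d$. If $r>d$, the same bound follows from $s_j\le3\sqrt2$.

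**Part (b).** Take $\Theta=Q$ and $D=I$. Then $\mathcal T$ consists of the matrices supported on the last $r$ columns. Every $Z\perp\mathcal T$ satisfies $\|ZQ^t\|\ge\sigma_{\min}(Q^{(r)})\|Z\|$, and (4) applies.

**Part (c).** Let $m=\lfloor k/2\rfloor$. Let $\gamma$ be the smallest singular value among the $h$ row blocks of $Y_{[m]}$, each of size $k\times m$. The span of $Y_{[m]}$ is uniformly distributed. We may therefore compute $\gamma$ from $G(G^tG)^{-1/2}$, with $G$ a $d\times m$ Gaussian matrix. Applying (G1) to $G$ and to its row blocks gives $\gamma\gtrsim_h1$ typically. By (4), $\sigma_{m+1}\gtrsim_h1$ as well.

*Step 1: An inequality for all $Z$.* Write $Z=Z^0+Z^1$ with $Z^0=ZY_{[m]}Y_{[m]}^t$. Then $\|Z^1\|\le\|ZQ^t\|/\sigma_{m+1}$. Working block by block, $\|\operatorname{bd}(MY_{[m]}^t)\|\ge\gamma\|M\|$ for every $M\in\mathrm{Mat}(d,m)$. Therefore
$$\gamma\|Q^tZ^0\|\le\|\operatorname{bd}(Q^tZ^0)\|\le\|\operatorname{bd}(Q^tZ)\|+3\|Z^1\|,$$
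and so
$$\|Q^tZ\|\lesssim_h\|\Phi(Z)\|.\tag{5}$$

*Step 2: The copy.* Let $N_i$ be the $i$-th row block of $Y_{[r]}$, so that $\sigma_{\min}(N_i)\ge\gamma$. Complete $\sqrt h\,N_i$ to a matrix $D_i\in GL(k)$ by appending a basis of the orthogonal complement of its range. Put $D=\operatorname{diag}(D_1,\dots,D_h)$ and $\Theta=QD$. This gives a copy at $\Lambda=0$, and $DS=Y_{[r]}$.

The matrix $B=D^{-t}S$ has row blocks $(N_i^+)^t/h$. Hence $\|B\|_{\rm op}\lesssim_h1$ and $Y_{[r]}^tB=I_r$. Moreover
$$\mathcal T=\{QDS\Lambda S^tD^{-1}\}=\{U_{[r]}\Lambda B^t\},$$
with $\Lambda$ ranging over $\mathrm{Mat}(r,r)$.

*Step 3: Conclusion.* Let $Z\perp\mathcal T$, which means $U_{[r]}^tZB=0$. Write $Z=U_{[r]}\Lambda Y_{[r]}^t+\widehat Z$ with $\Lambda=U_{[r]}^tZY_{[r]}$. In the singular bases, $\widehat Z$ consists of the entries of $Z$ whose row or column index exceeds $r$. Thus
$$\sigma_{r+1}\|\widehat Z\|\le\|Q^tZ\|+\|ZQ^t\|.$$
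The orthogonality condition reads $\Lambda=-U_{[r]}^t\widehat ZB$, so $\|Z\|\lesssim_h\|\widehat Z\|$. By (4) and (5), $\|\Phi(Z)\|\gtrsim_h(r/d)\|Z\|$.

**The final display.** The upper bounds come from (a). For fixed $k$, use (b) with $r=\lfloor p/d\rfloor$. For fixed $h$, use (c) with $r=\min(\lfloor\sqrt p\rfloor,m)$, or (b) with $r=0$ when $p=0$. ∎

### 8.3 Proof of Theorem 4.3

Let $u=\mathbf 1/\sqrt d$, so that $q(\lambda)=I-\lambda uu^t$ and $\det q(\lambda)=1-\lambda$. Let $\mathcal M$ be the affine space of weights of the restricted model. Let $G^+$ be the connected group of pairs $(\Theta,D)$ in which $\Theta$ and all blocks of $D$ have positive determinant.

**Step 1: The action map $G^+\times\mathcal M\to\{\text{all weights}\}$ is open.** We show that it is a submersion. By equivariance it suffices to check this at the identity of $G^+$. Since $E$ and $R$ are free in $\mathcal M$, we need the matrices $q\delta-\xi q-\dot\lambda uu^t$ to fill $\mathrm{Mat}(d,d)$.

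This is clear when $\lambda\ne1$. When $\lambda=1$, the terms $\xi q$ give every matrix annihilating $u$. The remaining terms send $u$ to $q\delta u-\dot\lambda u$. This vector is arbitrary, because every block of $u$ is nonzero and so $\delta u$ is arbitrary.

**Step 2: If $w$ has invertible $Q$, then $G^+w\cap\mathcal M$ is nonempty and connected.** The equation $\Theta^{-1}QD=q(\lambda)$ forces $\Theta=QDq(\lambda)^{-1}$. The intersection is therefore a continuous image of the connected set
$$GL^+(k)^h\times\{\lambda:(1-\lambda)\det Q>0\}.$$

**Step 3: $G^+\mathcal M$ misses only a set of codimension at least two.** Let $\mathcal B$ be the set of weights for which $\operatorname{rank}Q\le d-2$, or for which deleting some head from $Q$ leaves rank below $d-k$. These are determinantal varieties of codimensions $4$ and $k+1$.

Take $w\notin\mathcal B$ with $Q$ singular. The kernel of $Q$ is spanned by a vector $v$ whose $h$ blocks are all nonzero. Since $k\ge2$, some $D\in GL^+(k)^h$ satisfies $Du=v$. Choose $y\notin\operatorname{im}Q$ and set $\Theta=QD\pm yu^t$. This matrix is invertible, and one choice of sign makes its determinant positive. Since $\Theta q(1)=QD$, we have $w\in G^+\mathcal M$. Step 2 covers invertible $Q$.

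**Step 4: Components.** Let $\Omega$ be a component of $\{\mathcal L<c\}$ in the full model. It is open, and it is $G^+$-invariant because $G^+$ is connected. Weights with invertible $Q$ are dense in it. By Step 2, $\Omega\cap\mathcal M$ is nonempty and $\mathcal L$ has the same infimum there as on $\Omega$.

Suppose that $\Omega\cap\mathcal M$ is a disjoint union of nonempty relatively open sets $O_1,O_2$. By Steps 1 and 3, the sets $G^+O_1$ and $G^+O_2$ are open in $\Omega$ and cover $\Omega\setminus\mathcal B$. The latter set is connected and dense in $\Omega$, since $\mathcal B$ is algebraic of codimension at least two. The two open sets therefore intersect, and their intersection contains some $w$ with invertible $Q$. Then $G^+w\cap\mathcal M$ lies in $O_1\cup O_2$ and meets both, contradicting Step 2. Hence $\Omega\cap\mathcal M$ is connected. ∎

### 8.4 Proofs from Section 5

We assume the conclusions of Theorem 4.2 for $Q^*$. We also assume $\|K^*\|_{\rm op}\le3$ and $\sigma_{\min}(K_i^*)\ge1/5$ for all $i$, which hold typically. Put
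$$J=EV,\qquad A_i=EQ_i(EK_i)^t,\qquad \Delta^2=\|J-I\|^2+\sum_i\|A_i-A_i^*\|^2.$$

**Lemma 8.1.** *With absolute constants, $\min(1,\Delta^2)\lesssim\mathcal L\lesssim\Delta^2$.*

*Proof.* Let $\varphi$ be the logistic function and let $\ell_i=xA_iz^t/\sqrt k$. The first output row is $(x+z)J$, which contributes $2\|J-I\|^2$ to the loss. Head $i$ of the second row is $(x+\varphi(\ell_i)z)J_i$. Its error is
$$(x+\varphi(\ell_i)z)(J-I)_i+\big(\varphi(\ell_i)-\varphi(\ell_i^*)\big)z_i,$$
where $z_i$ is the $i$-th block of $z$. The first term has mean square at most $4\|(J-I)_i\|^2$. Hence
$$\mathcal L\asymp\|J-I\|^2+\sum_ie_i,\qquad e_i=\mathbb E\big[(\varphi(\ell_i)-\varphi(\ell_i^*))^2\|z_i\|^2\big].$$

Let $\varepsilon=\|A_i-A_i^*\|$ and $\zeta=x(A_i-A_i^*)z^t$. Then $\mathbb E\zeta^2=\varepsilon^2$, $\mathbb E\zeta^4\le9\varepsilon^4$ and $\mathbb E\|z_i\|^4\le3k^2$. Since $\varphi$ is $\frac14$-Lipschitz, Cauchy–Schwarz gives $e_i\le\varepsilon^2$.

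Conversely, Paley–Zygmund gives $\Pr(\zeta^2\ge\varepsilon^2/2)\ge1/36$. Since $\mathbb E(\ell_i^*)^2=\|A_i^*\|^2/k\le81$, we have $\Pr(|\ell_i^*|>100)\le0.01$. For a small absolute $c_1>0$, also $\Pr(\|z_i\|^2<c_1k)\le0.01$. So with probability at least $1/36-0.02$, both $\|z_i\|^2\ge c_1k$ and
$$|\varphi(\ell_i)-\varphi(\ell_i^*)|\ge\varphi'(101)\min\big(1,\varepsilon/\sqrt{2k}\big).$$
Thus $e_i\gtrsim\min(1,\varepsilon^2)$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 5.1.** The loss is smooth, since the derivatives of its integrand are locally bounded by polynomials in $x,z$. Apply Lemma 8.1 at $w^*+tv$ and let $t\to0$. Dropping stars,
$$|v|_H^2\asymp\|\dot E+\dot V\|^2+\sum_i\big\|(\dot EQ_i+\dot Q_i)K_i^t+Q_i(\dot EK_i+\dot K_i)^t\big\|^2.$$
This gives $\|H\|_{\rm op}\lesssim1$ and $\alpha\asymp\beta\asymp1$. Also $b\lesssim1$, because
$$\Gamma(\xi,\delta)=(\xi,\ Q\delta-\xi Q,\ -\xi K-K\delta^t,\ -\xi).$$

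By subtracting a suitable $\Gamma(\xi,\delta)$ from $v$, we may arrange that $\dot E=0$ and $Q_i^t\dot Q_i=0$ for all $i$. The matrices $\dot Q_iK_i^t$ and $Q_i\dot K_i^t$ are then orthogonal, so
$$|v|_H^2\gtrsim\|\dot V\|^2+\|\dot Q\|^2+\|\dot K\|^2.$$
Hence $|v|_H\gtrsim\operatorname{dist}(v,\operatorname{im}\Gamma)$ for every $v$. It follows that $\ker H=\operatorname{im}\Gamma$, that $w^*$ is regular, and that $\kappa(H)\asymp1$.

Theorem 4.1 now gives $\kappa_p\asymp s_{p+1}^{-2}$. For the upper bound we use $s_{p+1}\le3\sqrt2$, and when $s_{p+1}>a/2$ the lower bound follows from $\kappa_p\ge1$. Theorem 4.2 gives the stated orders, and Theorem 4.1(ii) shows that the two families attain them. The cases $p=0$ and $p\ge dk$ use only parts (a) and (b), whose constants do not depend on $h$ or $k$. ∎

**Proof of Corollary 5.2.** By Theorem 4.1(i) with $p=0$, there is $c_2>0$ such that $s_j^2\le c_2/t$ implies $j\le n$ and $\mu_j/\mu_n\le1/(8t)$. Each of the first $j$ eigendirections then keeps a fraction of at least $(1-\frac1{4t})^{2t}\ge\frac12$ of its loss. Since $n\le4d^2$, the total remaining fraction is at least $j/(8d^2)$.

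By Theorem 4.2(a), we may take $j=\lfloor c_3d^2/t\rfloor$ for a small $c_3>0$. Since also $s_j\lesssim1/h+j/d^2$, we may take $j=\lfloor c_3d^2/\sqrt t\rfloor$ when $t\le ch^2$. For $c$ small, both choices are at least $1$ in the stated ranges. The claim for the full model follows from $\kappa(H)\asymp1$. ∎

**Proof of Theorem 5.3.** By Lemma 8.1, choose $c_0$ so that $\mathcal L<c_0$ implies $\Delta<1/25$. Define $F\in\mathrm{Mat}(d,d)$ by $F_i=A_i\big((K_i^*)^+\big)^t$. This is continuous in the weights, and $\|F-Q^*\|\le5\Delta$.

Suppose that $Q=I$ and $\mathcal L<c_0$. Then $E$ is invertible, because $\|EV-I\|<1$. Each $F_i$ has rank $k$, because $\|F_i-Q_i^*\|<1/5$. Since $A_i=E_i(EK_i)^t$, we have $F_i=E_iD_i$ for some $k\times k$ matrix $D_i$, which must be invertible. Hence $F$ is invertible, and the sign of $\det F$ is constant on each component of $\{\mathcal L<c_0\}$.

If this sign differs from that of $\det Q^*$, the segment from $F$ to $Q^*$ contains a singular matrix. Then $5\Delta\ge\sigma_1(Q^*)$, so $\mathcal L\gtrsim d^{-2}$ throughout the component.

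Such a component exists. Using the singular value decomposition of $Q^*$, put
$$Q'=Q^*-2\sigma_1U_{[1]}Y_{[1]}^t,\qquad g=(Q',I),\qquad w'=g\cdot(I,Q',K^*,I).$$
The point $w'$ has Query matrix $I$. It has $F=Q'$, and $\det Q'=-\det Q^*$. It also has $\Delta\le6\sigma_1$, so $\mathcal L(w')\lesssim d^{-2}$, which is below $c_0$ for large $d$. The global minimum of the reduced model is $0$, attained at $(Q^*,I)\cdot w^*$.

Finally, in the full model, apply $g$ to the segment from $(I,Q',K^*,I)$ to $w^*$. This path joins $w'$ to a global minimizer, and $\Delta\le6\sigma_1$ along it. ∎

## References

[ACH18] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[BM18] R. Bamler, S. Mandt. Improving optimization for models with continuous symmetry breaking. arXiv:1803.03234.

[Dem83] J. Demmel. The condition number of equivalence transformations that block diagonalize matrix pencils. *SIAM J. Numer. Anal.* 20, 1983.

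[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[Gra24] N. Graef. Transformer tricks: removing weights for skipless transformers. arXiv:2404.12362.

[HK76] M. Hazewinkel, R. Kalman. On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. In *Mathematical Systems Theory*, Springer, 1976.

[Kar26] M. Karbevski. Beyond linearity in attention projections: the case for nonlinear queries. arXiv:2603.13381.

[KGL26] A. Kayyam, A. Madan Gopal, M. A. Lewis. Do transformers need three projections? Systematic study of QKV variants. arXiv:2606.04032.

[KM25] M. Karbevski, A. Mijoski. $W_K,W_V$ is probably all you need: on the necessity of the Query, Key, and Value weight triplet in self-attention transformers. arXiv:2510.23912.

[LKB25] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.* 209, 2025.

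[LRG23] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.* 44, 2023.

[RV09] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 2009.

[SL26] H. Saratchandran, S. Lucey. Spectral conditioning of attention improves transformer performance. arXiv:2603.07162.

[SPK+26] K. Sareen, M. Pedramfar, S.-O. Kaba, M. Shakerinava, S. Ravanbakhsh. The role of symmetry in optimizing overparameterized networks. arXiv:2604.25150.

[Sza91] S. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.

[VBB19] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.

[VR26] R. Vashisht, H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776.

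[WFZ+26] S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing, R. Sun. PC layer: polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470.

[ZDWY25] B. Zhao, N. Dehmamy, R. Walters, R. Yu. Understanding mode connectivity via parameter space symmetry. ICML, 2025.
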